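# Total convexity for powers of the norm beyond locally uniformly convex renormings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butnariu, Iusem and Resmerita proved that the functions $\|x\|^r$, $r>1$, are totally convex when the space is uniformly convex. Keeping their definition, which uses the upper Bregman distance, we characterize the Banach spaces in which this conclusion holds. Our main result is that they include a nonseparable space with no equivalent locally uniformly convex norm, and even with no equivalent Kadec–Klee norm. This is impossible for the lower Bregman distance. We also show that, up to isomorphism, these spaces lie strictly between the locally uniformly convex and the midpoint locally uniformly convex ones.

**Keywords:** Totally convex function, Bregman distance, Locally uniformly convex norm, Kadec–Klee property, Renorming.

## 1 Introduction

Consider a real Banach space $X$ and a continuous convex function $f:X\to\mathbb R$. As in [1], the *Bregman distance* and the *modulus of total convexity* of $f$ are

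$$D_f(x,z)=f(x)-f(z)-\inf\{\langle \xi,x-z\rangle:\xi\in\partial f(z)\},\tag{1}$$

$$\nu_f(z,t)=\inf\{D_f(x,z):\|x-z\|=t\}.$$

The function $f$ is *totally convex at $z$* if $\nu_f(z,t)>0$ for all $t>0$, and *totally convex* if this holds at every $z$.

Formula (1) is the upper of the two distances considered by Kiwiel [7]. Replacing its infimum by a supremum gives the lower distance $D_f^\flat$, which is used in much of the later literature. We call the resulting stronger property *lower total convexity*. The two notions agree for Gâteaux differentiable functions. Throughout, total convexity without qualification refers to (1).

Butnariu, Iusem and Resmerita [1, Theorem 1] showed that $\|\cdot\|^r$ is totally convex for every $r>1$ if $X$ is uniformly convex. Their proof uses the inequalities of Xu and Roach [12], of which Sprung [11] later gave a simpler proof. Local uniform convexity is enough: see [1] for $r\ge2$, and [13], [2] for all $r>1$. Resmerita [9] studied the spaces in which the powers of the norm are lower totally convex. Among reflexive spaces she related them to the E-spaces, that is, the reflexive strictly convex spaces with the Kadec–Klee property.

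The *Kadec–Klee property* says that $x^k\to z$ whenever $x^k\to z$ weakly and $\|x^k\|\to\|z\|$. All the spaces just mentioned have it. In particular, it is forced by lower total convexity of a power of the norm, because

$$x^k\to z\ \text{weakly and}\ f(x^k)\to f(z)\quad\Longrightarrow\quad D_f^\flat(x^k,z)\to0.\tag{2}$$

One may therefore ask whether the conclusion of [1, Theorem 1] can hold in a space to which none of these results applies, even after renorming.

We show that it can. Theorem 1 replaces uniform convexity by a necessary and sufficient condition. This step is elementary and should be compared with the treatment of $D_f^\flat$ in [9]. Our main result, Theorem 2, gives a space which satisfies the condition but has no equivalent Kadec–Klee norm. Theorem 3 limits any further extension: total convexity of the powers of the norm implies $\sigma$-fragmentability. As a consequence, midpoint local uniform convexity is not sufficient, even up to renorming.

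## 2 A criterion for total convexity of the powers of the norm

In terms of the one-sided directional derivative, (1) reads

$$D_f(x,z)=f(x)-f(z)+f'(z;z-x).\tag{3}$$

This gives the following rules for continuous convex functions $g,h$ and bounded linear operators $T$:

$$D_{g+h}=D_g+D_h,\qquad D_{g\circ T}(x,z)=D_g(Tx,Tz),\tag{4}$$

$$g\le h\ \text{ and }\ g(z)=h(z)\quad\Longrightarrow\quad D_g(\cdot,z)\le D_h(\cdot,z),\tag{5}$$

$$D_{g^2}(x,z)=(g(x)-g(z))^2+2g(z)D_g(x,z)\quad\text{if } g\ge0.\tag{6}$$

The function $D_f(\cdot,z)$ is convex, nonnegative and zero at $z$, so $\nu_f(z,\cdot)$ is nondecreasing. Hence $f$ is totally convex at $z$ exactly when $D_f(x^k,z)\to0$ implies $x^k\to z$.

For unit vectors $z,u$ and $t\in(0,1]$, put

$$J(z)=\{\xi\in X^*:\|\xi\|=\langle\xi,z\rangle=1\},\qquad \Delta(z,u)=\sup_{\xi\in J(z)}\big(1-\langle\xi,u\rangle\big),$$

$$\tau_X(z,t)=\inf\{\Delta(z,u):\|u\|=1,\ \|u-z\|\ge t\}.$$

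**Theorem 1.** *Let $X$ be any Banach space, $r>1$, $f=\|\cdot\|^r$ and $\phi(s)=s^r-1-r(s-1)$. For $\|z\|=1$ and $t\in(0,1]$,*

$$\min\Big\{\phi\big(1-\tfrac t2\big),\ \phi\big(1+\tfrac t2\big),\ \tfrac r2\,\tau_X\big(z,\tfrac t2\big)\Big\}\le\nu_f(z,t)\le r\,\tau_X(z,t).\tag{7}$$

*In particular, $f$ is totally convex if and only if $\tau_X(z,t)>0$ for all such $z$ and $t$.*

**Proof.** Since $\partial f(z)=rJ(z)$, for $s\ge0$ and $\|u\|=1$ we have

$$D_f(su,z)=\phi(s)+rs\,\Delta(z,u).$$

Taking $s=1$ and using the monotonicity of $\nu_f(z,\cdot)$ gives the upper bound.

Suppose that $\|su-z\|=t$. If $|s-1|\ge t/2$, then $\phi(s)\ge\min\{\phi(1-t/2),\phi(1+t/2)\}>0$. Otherwise $s>1/2$ and $\|u-z\|>t/2$. This gives the lower bound.

The last assertion follows from (7), because $\nu_f(0,t)=t^r$ and $\nu_f(cz,|c|t)=|c|^r\nu_f(z,t)$ for $c\neq0$. ∎

The condition does not depend on $r$. When it holds, we call the norm *totally convex*.

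**Remark.** For $\xi\in J(z)$ we have $1-\langle\xi,u\rangle\ge2-\|z+u\|$. Thus $\tau_X(z,t)$ is at least twice the modulus of local uniform convexity at $z$. So Theorem 1 contains [1, Theorem 1] and its extension to locally uniformly convex spaces.

**An example.** Already on Hilbert space, an equivalent totally convex norm can fail the Kadec–Klee property. For $x=(t,y)\in\mathbb R\times\ell^2$, let $y^\pm$ be the positive and negative parts of $y$, and let $Ty=(2^{-i}y_i)_{i\ge1}$. Put

$$g(x)=\max\{0,t+\|y^-\|_2\},\qquad m_n(x)=\max\{|t|,\ \|y\|_2+n\|Ty\|_2\},$$

$$\|x\|^2=g(x)^2+g(-x)^2+t^2+\|Ty\|_2^2+\sum_{n\ge1}2^{-n}m_n(x)^2.$$

Suppose that $D_{\|\cdot\|^2}((t_k,y^k),(t,y))\to0$. By (4) and (6), we have $t_k\to t$, $Ty^k\to Ty$ and $m_n(t_k,y^k)\to m_n(t,y)$ for each $n$. In particular, $y^k\to y$ weakly.

If $y\ne0$, a sufficiently large $n$ gives $\|y^k\|_2\to\|y\|_2$, so $y^k\to y$. If $y=0$ and $t>0$, then for large $k$

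$$D_g((t_k,y^k),(t,0))=\|(y^k)^-\|_2+\|(y^k)^+\|_2,$$

and this tends to zero by (6). The case $t<0$ is symmetric, and the origin is trivial. So the norm is totally convex. However, if $(e_i)$ is the usual basis, then $(1,e_i/2)\to(1,0)$ weakly and $\|(1,e_i/2)\|\to\|(1,0)\|$.

## 3 A totally convex norm without Kadec–Klee renormings

In the example above, the Kadec–Klee property is restored by a change of norm. We now show that this cannot always be done.

**Theorem 2.** *There is a nonseparable Banach space $X$ with the following properties:*

*(i) The function $\|\cdot\|^r$ is totally convex for every $r>1$;*

*(ii) For every function $g:X\to\mathbb R$ there are a point $z$ and a sequence $x^j$, converging to $z$ weakly but not in norm, such that $\limsup_j g(x^j)\le g(z)$.*

*Consequently, $X$ has no equivalent Kadec–Klee norm and no equivalent locally uniformly convex norm, and no continuous convex function on $X$ is lower totally convex.*

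The last sentence follows from (ii), weak lower semicontinuity and (2). Nonseparability then follows from Kadec's theorem that every separable Banach space has an equivalent locally uniformly convex norm [3, Chapter II].

We first define a class of spaces, then give each of them a totally convex norm, and finally choose one which satisfies (ii). The spaces are modelled on Haydon's spaces of functions on trees [5]. The norm combines the weighted suprema of Deville's lemma (see [3, Chapter VII], [5, Lemma 1.1]) with a recursive definition as in [5, Proposition 1.3]. The last step uses a simple form of Shelah's black box diagonalization [10].

### 3.1 The spaces

A *system* consists of a set $V$ of ordinals, a function $\rho:V\to\mathbb R$ and, for each $v\in V$, a countable, possibly empty, set $\Pi(v)\subset V$ of ordinals smaller than $v$. We define recursively

$$A_v=\{v\}\cup\bigcup_{p\in\Pi(v)}A_p$$

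and require, for every $v$:

- (S1) the sets $A_p$, $p\in\Pi(v)$, are pairwise disjoint;
- (S2) each $A_u$ with $u<v$ meets only finitely many of them;
- (S3) $\rho(p)<\rho(v)$ for $p\in\Pi(v)$.

By induction, each $A_v$ is countable. Also, if $a\in A_v\setminus\{v\}$, then $a<v$, $\rho(a)<\rho(v)$ and $A_a\subset A_p$ for some $p\in\Pi(v)$. Thus the relation $a\in A_v$ is a partial order, which we write $a\preceq v$.

Give $V$ the topology generated by the sets $A_v$ and their complements. It is Hausdorff, and every set $\{\rho\ge q\}$ is closed. Put

$$A_G=\bigcup_{v\in G}A_v,\qquad E_v=\{u\notin A_v:A_u\cap A_v\ne\emptyset\}.$$

We write $\operatorname{osc}(z,A)$ for the oscillation of a function $z$ on a set $A$.

**Claim 1.** *(a) If $a,b\in A_v$ and $A_a\cap A_b\neq\emptyset$, then $a\preceq b$ or $b\preceq a$.*

*(b) Each $A_u\cap A_v$ is a finite disjoint union of sets $A_b$.*

*(c) Each $A_v$ is compact.*

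*(d) If $L\subset V$ is compact, $z$ is continuous and $d>0$, then $L\cap E_v$ and $\{u\in L:\operatorname{osc}(z,A_u)\ge d\}$ are finite.*

**Proof.** In (a), either one of $a,b$ equals $v$, or both lie in the same $A_p$ by (S1). So induction applies.

In (b), we may assume $u<v$. Then $A_u\cap A_v$ is the disjoint union of the sets $A_u\cap A_p$, $p\in\Pi(v)$, of which only finitely many are nonempty. Use induction on $\max\{u,v\}$.

If $v\in A_u$, then $A_v\subset A_u$. If $v\notin A_u$, then (b) shows that $A_u$ meets only finitely many $A_p$ with $p\in\Pi(v)$. Hence every neighborhood $O$ of $v$ contains all but finitely many of these $A_p$, and (c) follows by induction.

Removing the exceptional sets $A_p$ from $A_v$ leaves a neighborhood of $v$. Therefore

$$A_u\subset O\quad\text{for all } u\ne v\text{ in some neighborhood of } v.\tag{8}$$

By (8), the set $\{u:\operatorname{osc}(z,A_u)\ge d\}$ has no accumulation point. Neither has $E_v$: it misses the open set $A_v$, and at a point outside $A_v$ we apply (8) with $O=V\setminus A_v$. This proves (d). ∎

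For a nonempty finite $F\subset V$, let $W_F$ be the set of $\preceq$-minimal elements of $\{w:F\subset A_w\}$. Well-foundedness and Claim 1(a) give

$$|W_F\cap A_v|=\begin{cases}1&\text{if }F\subset A_v,\\0&\text{otherwise.}\end{cases}\tag{9}$$

For $x:V\to\mathbb R$, define

$$\|x\|_0=\sup_F\sum_{w\in W_F}|x(w)|.$$

This norm is monotone in $|x|$, and it dominates $\|x\|_\infty$ because $W_{\{a\}}=\{a\}$. By (9), the indicators $e_v=1_{A_v}$ have norm one.

Let $X_V$ be the closed span of the $e_v$ in the Banach space of functions of finite norm. Every $z\in X_V$ is continuous, and the sets $\{|z|\ge\varepsilon\}$, $\varepsilon>0$, are compact.

We need two families of operators. For finite $G\subset V$, put $Q_Gx=1_{A_G}x$. By Claim 1(b) and inclusion–exclusion, $Q_Ge_v$ lies in the span of $\{e_b:b\in A_G\}$. Thus $Q_G$ is a projection of $X_V$ with separable range. Both $Q_G$ and $I-Q_G$ have norm at most one. From (9) and the density of the span of the $e_v$ we get

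$$\|1_{A_G}x\|_0\le|G|\,\|x\|_\infty,\qquad \inf_G\|z-Q_Gz\|_0=0\quad(z\in X_V).\tag{10}$$

Using Kadec's theorem, fix an equivalent locally uniformly convex norm $\|\cdot\|_G\le\|\cdot\|_0$ on $Q_GX_V$. It is totally convex by the Remark in Section 2.

For $a\in V$, put

$$(P_ax)(b)=\sum_{w\in W_{\{a,b\}}}x(w).$$

Fix $F$. By (9), the sets $W_{\{a,b\}}$ with $b\in W_F$ are pairwise disjoint. They also lie in $W_{F\cup\{a\}}$. Indeed, let $w\in W_{\{a,b\}}$ and $w'\preceq w$ with $F\cup\{a\}\subset A_{w'}$. The point of $W_F\cap A_{w'}$ must be $b$, and so $w'=w$.

It follows that $\|P_ax\|_0\le\|x\|_0$. By (9), $P_ae_v=e_v$ if $a\in A_v$, and $P_ae_v=0$ otherwise. Hence $P_a$ maps $X_V$ into itself.

Finally, consider the equivalent norm $\|x\|_\pm=\|x^+\|_0+\|x^-\|_0$ on $X_V$. The next claim exploits the many subgradients of this norm at $e_v$.

**Claim 2.** *The function $\|\cdot\|_\pm^2$ is totally convex at every multiple of every $e_v$.*

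**Proof.** We compute $J$ and $\Delta$ in the norm $\|\cdot\|_\pm$. Let $\|y\|_\pm=1$ and $s=\Delta(e_v,y)$. For $b\in A_v$ and $W\subset W_F\setminus A_v$, the functional $x\mapsto x(b)-\sum_{w\in W}x(w)$ belongs to $J(e_v)$. Therefore

$$y(b)-\sum_{w\in W}y(w)\ge1-s.$$

Taking $W=\emptyset$ gives $1-s\le y\le1$ on $A_v$. Hence $\|1_{A_v}y-e_v\|_0\le s$ and $\|y^-\|_0=1-\|y^+\|_0\le s$. Taking arbitrary $W$ gives $\|1_{V\setminus A_v}y^+\|_0\le s$.

Thus $\|y-e_v\|_\pm\le2\|y-e_v\|_0\le6s$. So $\tau(e_v,t)\ge t/6$, and (7) applies. ∎

### 3.2 The norm

Let $\mathcal C$ be the set of convex functions $g:X_V\to[0,\infty)$ which are bounded on the unit ball and satisfy $g(tx)=t^2g(x)$ for all real $t$. These functions are continuous, and $\mathcal C$ is complete for the uniform distance on the unit ball of $\|\cdot\|_0$.

For bounded families $(\varphi_i)$ and $(\psi_i)$ in $\mathcal C$, put

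$$[\varphi_i\,;\psi_i]_i=\sum_{l\ge1}2^{-l}\sup_i\big(\varphi_i+2^{-l}\psi_i\big)\in\mathcal C.$$

Empty suprema are taken to be zero.

Given $\Psi\in\mathcal C$, define the following functions of $x$, for finite $G\subset V$ and $u\in V$:

$$\Lambda_G(x)=\|Q_Gx\|_G^2+\Psi(x-Q_Gx),$$

$$\Theta_u(x)=\sum_{m\ge0}2^{-m-1}\Big[\sum_{w\in G}x(w)^2\,;\ \Lambda_{G\cup\{u\}}(x)\Big]_{G\subset E_u,\ |G|=m}.$$

For rational $q,q'$, let

$$S(u,q,q')=\{a:\rho(a)\ge q,\ u\in E_a,\text{ and }(a\notin A_u\text{ or }\rho(u)>q')\}.$$

Let $H_1,H_2,\dots$ list the functions

$$\Big[x(u)^2+\tfrac18\operatorname{osc}(x,A_u)^2\,;\ \Theta_u(x)\Big]_{u\in V},\tag{11}$$

$$\Big[\sup_{a\in S(u,q,q')}x(a)^2+\theta\,x(u)^2\,;\ \Theta_u(x)\Big]_{u\in V},\tag{12}$$

$$\Big[x(a)^2\,;\ \|P_ax\|_\pm^2+\Psi(x-P_ax)\Big]_{a:\ \rho(a)\ge q},\tag{13}$$

where $q,q'$ and $\theta\in(0,1/2)$ are rational.

The $H_j$ form a bounded family in $\mathcal C$. Since $\sum_{l\ge1}4^{-l}=1/3$ and $\|I-P_a\|\le2$, each $H_j$ depends on $\Psi$ with Lipschitz constant at most $4/3$. The contraction principle therefore gives $\Psi\in\mathcal C$ such that

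$$\Psi=\|\cdot\|_0^2+\sum_{j\ge1}2^{-j-1}H_j.\tag{14}$$

We fix this $\Psi$. Then $\sqrt\Psi$ is an equivalent norm on $X_V$. To prove that it is totally convex, we remove pieces of a given function one at a time.

**Claim 3.** *Suppose that $D_\Psi(x^k,z)\to0$ and $\|z\|_\infty\ge2\varepsilon>0$. Then there are a bounded linear operator $T$ on $X_V$, a finite set $G\subset V$ and a point $a\in V$ such that*

$$Tz=Q_Gz,\qquad Tx^k\to Tz,\qquad D_\Psi(x^k-Tx^k,z-Tz)\to0,\tag{15}$$

$$|z(a)|\ge\varepsilon,\qquad \{w\succeq a:|z(w)|\ge\varepsilon\}\subset A_G.\tag{16}$$

**Proof.** Call $g\in\mathcal C$ *tight* if $D_g(x^k,z)\to0$. By (4), every summand of a tight sum is tight. In particular, all the $H_j$ are tight. We use the following selection principle.

*Suppose that $[\varphi_i\,;\psi_i]_i$ is tight. Suppose also that, for some $\gamma$, the set $I_\gamma=\{i:\varphi_i(z)>\gamma\}$ is nonempty and the pair $(\varphi_i(z),\psi_i(z))$ takes only finitely many values on it. Then $\psi_i$ is tight for some $i\in I_\gamma$.*

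Indeed, the numbers $\psi_i(z)$ are bounded. So, for large $l$, the supremum of $\varphi_i(z)+2^{-l}\psi_i(z)$ is attained in $I_\gamma$, and (4) and (5) apply.

We first show that the claim holds if there are $u,a\in V$ such that

$$\Theta_u\text{ is tight},\qquad |z(a)|\ge\varepsilon,\qquad A_a\cap A_u\ne\emptyset.\tag{17}$$

By Claim 1(d), the set $G_0=\{w\in E_u:|z(w)|\ge\varepsilon\}$ is finite. The same is true at the level $\varepsilon/2$, so on $E_u\setminus G_0$ the function $|z|$ is bounded by a number smaller than $\varepsilon$. Thus, among the subsets of $E_u$ of size $|G_0|$, the set $G_0$ maximizes $\sum z(w)^2$ with a positive margin.

By the selection principle, $\Lambda_G$ is tight for $G=G_0\cup\{u\}$. Since $\|\cdot\|_G$ is totally convex, (15) holds with $T=Q_G$. Every $w\succeq a$ belongs to $A_u\cup E_u$, so (16) holds as well.

Now put $M=\|z\|_\infty$. Cover the compact set $\{|z|=M\}$ by finitely many sets $A_v$ with $|z(v)|=M$. Let $\rho_0$ be the largest value of $\rho$ at these points $v$, and let $Y$ consist of those at which it is attained. Choose a rational $q<\rho_0$ greater than the values of $\rho$ at the remaining ones.

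The closed set $\{\rho\ge q\}\setminus A_Y$ misses $\{|z|=M\}$. Hence there is a rational $\theta\in(0,1/2)$ such that

$$\rho(a)\ge q\ \text{ and }\ z(a)^2>(1-\theta)M^2\quad\Longrightarrow\quad a\in A_Y.\tag{18}$$

There are three cases.

*Case 1. For some $v\in Y$, the number $d=\operatorname{osc}(z,A_v)$ is positive.*

Use (11) with $\gamma=M^2+d^2/16$. Then $v\in I_\gamma$. Since all oscillations of $z$ are at most $2M$, every $u\in I_\gamma$ satisfies

$$z(u)^2>M^2/2,\qquad \operatorname{osc}(z,A_u)^2>d^2/2.$$

By Claim 1(d), $I_\gamma$ is finite. The selection principle gives (17) with $a=u$.

*Case 2. For some $v\in Y$ and $u_0\in E_v$, the number $d=|z(u_0)|$ is positive.*

Choose a rational $q'>\rho_0$. If $v\in A_{u_0}$, choose it also smaller than $\rho(u_0)$, which is possible by (S3). Then $v\in S(u_0,q,q')$.

Use (12) with $\gamma=M^2+\theta d^2/2$, so that $u_0\in I_\gamma$. Let $u\in I_\gamma$. Then $z(u)^2>d^2/2$, and some $a\in S(u,q,q')$ satisfies $z(a)^2>(1-\theta)M^2$. By (18), $a\in A_{v'}$ for some $v'\in Y$.

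Suppose that $u\in A_{v'}$. Since $u\in E_a$, Claim 1(a) gives $a\in A_u$. Also $\rho(u)\le\rho_0<q'$. This contradicts $a\in S(u,q,q')$. Hence $u\notin A_{v'}$, and so $u\in E_{v'}$.

By Claim 1(d), $I_\gamma$ is finite. The selection principle gives some $u\in I_\gamma$ which, with its point $a$, satisfies (17).

*Case 3. For every $v\in Y$, the function $z$ is constant on $A_v$ and zero on $E_v$.*

Let $v\in Y$ and $a\in A_v$. The function $z-z(v)e_v$ vanishes on $A_v\cup E_v$, hence at every $w\succeq a$. Therefore

$$P_az=z(v)e_v=Q_{\{v\}}z.$$

Use (13) with $\gamma=(1-\theta)M^2$. By (18), $Y\subset I_\gamma\subset A_Y$. So $z(a)$ and $P_az$ take only finitely many values for $a\in I_\gamma$.

By the selection principle, there are $v\in Y$ and $a\in A_v$ for which $\|P_ax\|_\pm^2+\Psi(x-P_ax)$ is tight. Claim 2 gives $P_ax^k\to P_az$. Thus (15) and (16) hold with $T=P_a$ and $G=\{v\}$. ∎

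**Claim 4.** *For every system, the norm $\sqrt\Psi$ on $X_V$ is totally convex.*

**Proof.** Suppose that $D_\Psi(x^k,z)\to0$, and fix $\varepsilon>0$. Cover $\{|z|\ge\varepsilon\}$ by sets $A_{w_1},\dots,A_{w_n}$ with $|z(w_i)|\ge\varepsilon$.

As long as the current function has supremum norm at least $2\varepsilon$, use Claim 3 and apply $I-T$ to both the current sequence and the current function. At every stage the current function is $1_{V\setminus U}z$, where $U$ is a finite union of sets $A_v$.

The point $a$ supplied at a given stage lies outside $U$ and in some $A_{w_i}$. Then $w_i\notin U$, and by (16) the next set $U$ contains $w_i$. So the procedure stops after at most $n$ steps.

At the end we have $\tilde z=1_{V\setminus U}z$ and a sequence $\tilde x^k$ such that

$$\|\tilde z\|_\infty<2\varepsilon,\qquad x^k-\tilde x^k\to z-\tilde z,\qquad D_\Psi(\tilde x^k,\tilde z)\to0.$$

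By (14) and (6), $\|\tilde x^k\|_0\to\|\tilde z\|_0$. Hence, for every finite $G$,

$$\limsup_k\|x^k-z\|_0\le2\|\tilde z\|_0\le2\|z-Q_Gz\|_0+4\varepsilon|G|.$$

Let $\varepsilon\to0$ and then use (10). We obtain $x^k\to z$. ∎

### 3.3 The choice of the system

We use Hajnal's free set theorem [4] in the following form. If $\lambda>\aleph_1$ is a cardinal and a countable set $\Gamma(\xi)\subset\lambda$ is given for each $\xi<\lambda$, then some subset of $\lambda$ of size $\lambda$ satisfies $\eta\notin\Gamma(\xi)$ for all its distinct members $\xi,\eta$.

**Claim 5.** *There is a system with the following property. For every $g:V\to\mathbb R$, there are points $p,w_1,w_2,\dots$ such that $p\in\Pi(w_j)$ and $g(w_j)<g(p)+1/j$ for all $j$, and the sets $A_{w_j}\setminus A_p$ are pairwise disjoint.*

**Proof.** Let $\lambda=\beth_\omega$ and $\kappa=2^\lambda$. Since $\lambda$ is a strong limit cardinal of countable cofinality, $\lambda^{\aleph_0}=\kappa$. Also $\kappa^\lambda=\kappa$, and the cofinality of $\kappa$ exceeds $\lambda$. Put $V=\kappa$.

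Let $\Sigma$ be the set of nonempty finite sequences in $\lambda$. A *task* consists of a real number $t$ and a family $(p_\sigma)_{\sigma\in\Sigma}$ in $V$. There are $\kappa$ tasks. Assign a task to each $v\in V$ so that every task occurs $\kappa$ times.

We define $\Pi(v)$ and $\rho(v)$ recursively. Call the task of $v$ *admissible* if $p_\sigma<v$ and $\rho(p_\sigma)<t$ for all $\sigma$, and the sets $A_{p_\sigma}$ are pairwise disjoint. If it is not admissible, put $\Pi(v)=\emptyset$ and $\rho(v)=0$.

Suppose that it is admissible. Each $A_u$ with $u<v$ meets $A_{p_\sigma}$ for only countably many $\sigma$. So there are at most $2^{\aleph_0}$ sequences $\beta\in\lambda^{\mathbb N}$ for which $A_u$ meets infinitely many of the sets $A_{p_{\beta|n}}$. Since $|v|\cdot2^{\aleph_0}<\kappa$, we can choose $\beta$ for which this happens for no $u<v$. Put

$$\Pi(v)=\{p_{\beta|n}:n\ge1\},\qquad\rho(v)=t.$$

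Conditions (S1)–(S3) hold.

Assume that the asserted property fails for some $g$. Then for each $p$ there are a rational $c(p)>g(p)$ and a countable set $Z_p\subset V$ such that

$$p\in\Pi(w)\ \text{ and }\ g(w)<c(p)\quad\Longrightarrow\quad(A_w\setminus A_p)\cap Z_p\ne\emptyset.\tag{19}$$

Otherwise we could choose the $w_j$ one after another, with $A_{w_j}\setminus A_p$ avoiding the earlier sets $A_{w_i}$.

Call $B\subset V$ *small* if some set of size at most $\lambda$ meets $A_p$ for every $p\in B$. For rational $c,q$, put

$$B_{c,q}=\{p:c(p)=c,\ \rho(p)<q\},\qquad t_c=\inf\{q:B_{c,q}\text{ is not small}\}\in[-\infty,\infty].$$

Choose one set $Z$ of size at most $\lambda$ which witnesses the smallness of all the small $B_{c,q}$. Then

$$A_w\cap Z=\emptyset\quad\Longrightarrow\quad t_{c(w)}\le\rho(w).\tag{20}$$

Constant families give inadmissible tasks, so $A_w=\{w\}$ for $\kappa$ points $w$. By (20), some $t_c$ is less than $\infty$. Choose a real $t$ which exceeds some $t_c$ and differs from all of them. List the rationals $c$ with $t_c<t$ as $c_1,c_2,\dots$, allowing repetitions. Choose rationals $q_n<t$ such that $B_{c_n,q_n}$ is not small.

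By recursion, choose $p_{\xi,n}\in B_{c_n,q_n}$, for $\xi<\lambda$ and $n\ge1$, so that the sets $A_{p_{\xi,n}}$ are pairwise disjoint and miss $Z$. This is possible because at most $\lambda$ points must be avoided at each step. The sets

$$\Gamma(\xi)=\{\eta:A_{p_{\eta,m}}\cap Z_{p_{\xi,n}}\ne\emptyset\text{ for some }m,n\}$$

are countable. Take an injection $\sigma\mapsto\xi(\sigma)$ of $\Sigma$ into a set given by Hajnal's theorem. Put $p_\sigma=p_{\xi(\sigma),|\sigma|}$, where $|\sigma|$ is the length of $\sigma$. Then

$$c(p_\sigma)=c_{|\sigma|},\qquad A_{p_{\sigma'}}\cap Z_{p_\sigma}=\emptyset\quad\text{for }\sigma'\ne\sigma.\tag{21}$$

Choose $w$ with task $(t,(p_\sigma))$, larger than all the $p_\sigma$ and all the members of $Z\cup\bigcup_\sigma Z_{p_\sigma}$. The task is admissible at $w$, so $\rho(w)=t$ and $\Pi(w)=\{p_{\beta|n}:n\ge1\}$ for some $\beta$.

Since $A_w$ misses $Z$, (20) gives $t_{c(w)}\le t$, and hence $t_{c(w)}<t$. Thus $c(w)=c_n$ for some $n$. For $p=p_{\beta|n}$ we have $p\in\Pi(w)$ and $g(w)<c(w)=c(p)$. But $A_w\setminus A_p$ misses $Z_p$, by (21) and the choice of $w$. This contradicts (19). ∎

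**Proof of Theorem 2.** Take the system of Claim 5, and let $X$ be $X_V$ with the norm $\sqrt\Psi$. Claim 4 and Theorem 1 give (i).

For (ii), apply Claim 5 to $v\mapsto g(e_v)$, and put $z=e_p$ and $x^j=e_{w_j}$. The differences $x^j-z$ are the indicators of the nonempty disjoint sets $A_{w_j}\setminus A_p$.

No $W_F$ meets two of these sets. Otherwise $F\subset A_{w_i}\cap A_{w_j}=A_p$ for some $i\ne j$, and by (9) the only point of $W_F\cap A_{w_j}$ would lie in $A_p$. Using (9) once more, we obtain for all finite sums

$$\Big\|\sum_j\alpha_j(x^j-z)\Big\|_0=\max_j|\alpha_j|.$$

So $(x^j-z)$ is equivalent to the usual basis of $c_0$. It tends to zero weakly but not in norm. Finally, $g(x^j)<g(z)+1/j$. ∎

## 4 Applications to renorming

We now locate total convexity among the classical renorming properties.

A norm is *midpoint locally uniformly convex* if $h^k\to0$ whenever both $\|z+h^k\|$ and $\|z-h^k\|$ tend to $\|z\|$. A Banach space is *$\sigma$-fragmentable* if, for each $\varepsilon>0$, it is a countable union of sets whose nonempty subsets all have nonempty relatively weakly open parts of diameter less than $\varepsilon$.

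We use the game of Kenderov and Moors [6]. Two players alternately choose nonempty sets $C_1\supset B_1\supset C_2\supset B_2\supset\cdots$ in $X$, and the second player must choose $B_n$ relatively weakly open in $C_n$. By [6], $X$ is $\sigma$-fragmentable if the second player has a strategy ensuring that either $\bigcap_nB_n=\emptyset$ or $\operatorname{diam}B_n\to0$. Our strategy changes a convex function slightly at every move, in the spirit of [8].

**Theorem 3.** *If the norm of a Banach space $X$ is totally convex, then it is midpoint locally uniformly convex and $X$ is $\sigma$-fragmentable.*

**Proof.** Let $f=\|\cdot\|^2$. By (3),

$$D_f(z+h,z)\le f(z+h)+f(z-h)-2f(z),$$

which proves the first assertion.

As long as $C_n$ is unbounded, the second player chooses $B_n=\{x\in C_n:\|x\|>n\}$. If this continues forever, the intersection is empty. Otherwise we renumber the moves and assume that $C_1$ lies in the ball of radius $R$ about the origin.

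Put $s_1=1/8$, $s_{n+1}=s_n^2$, $b_1=0$ and $\alpha_1=1$. At move $n$, let

$$g_n(x)=f(b_n+\alpha_nx),\qquad M_n=\sup_{C_n}g_n.$$

Choose a continuous affine function $\ell_n\le g_n$ for which

$$B_n=\{x\in C_n:\ell_n(x)>M_n-s_n^2\}$$

is nonempty, and play $B_n$. Then

$$M_n-s_n^2\le g_n\le M_n\quad\text{on the convex hull of }B_n.\tag{22}$$

Choose $y_n,y_n'\in B_n$ with $\|y_n-y_n'\|\ge\frac12\operatorname{diam}B_n$, and set

$$b_{n+1}=b_n+\alpha_ns_n(y_n+y_n'),\qquad\alpha_{n+1}=\alpha_n(1-2s_n).$$

We always have $1/2\le\alpha_n\le1$ and $\|b_n\|\le(1-\alpha_n)R$.

Suppose that $z\in\bigcap_nB_n$. The points

$$z_n=b_n+\alpha_nz,\qquad u_n=b_n+\alpha_ny_n,\qquad u_n'=b_n+\alpha_ny_n'$$

have norm at most $R$ and satisfy

$$z_{n+1}=s_nu_n+s_nu_n'+(1-2s_n)z_n.$$

Hence $\|z_{n+1}-z_n\|\le4Rs_n$. So $z_n$ converges to a point $\bar z$, and $\|\bar z-z_{n+1}\|\le8Rs_n^2$.

Take any $\xi\in\partial f(\bar z)$, and put $d(x)=f(x)-f(\bar z)-\langle\xi,x-\bar z\rangle$. This function is nonnegative, and it is $4R$-Lipschitz on the ball of radius $R$. Since $d-f$ is affine, (22) gives

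$$s_nd(u_n)+s_nd(u_n')+(1-2s_n)d(z_n)\le s_n^2+d(z_{n+1})\le(1+32R^2)s_n^2.$$

The bound is independent of $\xi$. Therefore $D_f(u_n,\bar z)$ and $D_f(u_n',\bar z)$ are at most $(1+32R^2)s_n$. By total convexity at $\bar z$, both $u_n$ and $u_n'$ converge to $\bar z$. Consequently, $\operatorname{diam}B_n\le4\|u_n-u_n'\|\to0$. ∎

**Corollary 1.** *Each of the following properties of a Banach space implies the next, and neither implication can be reversed:*

*(i) It has an equivalent locally uniformly convex norm;*

*(ii) It has an equivalent norm whose powers $\|\cdot\|^r$, $r>1$, are totally convex;*

*(iii) It has an equivalent midpoint locally uniformly convex norm.*

*For the spaces $C_0(\Upsilon)$, where $\Upsilon$ is a Hausdorff tree, (i) and (ii) are equivalent.*

**Proof.** The implications follow from Theorems 1 and 3. Theorem 2 shows that (ii) does not imply (i).

Haydon [5, Section 6] proved that a $\sigma$-fragmentable space $C_0(\Upsilon)$ has an equivalent Kadec norm, that is, one on whose unit sphere the weak and norm topologies coincide. By Troyanski's theorem [3, Chapter IV], a space with both an equivalent Kadec norm and an equivalent strictly convex norm satisfies (i). Since (iii) provides a strictly convex norm, Theorem 3 shows that (ii) implies (i) for $C_0(\Upsilon)$.

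Finally, [5] contains a space $C_0(\Upsilon)$ which satisfies (iii) but not (i). That space therefore fails (ii). ∎
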